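\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{assumption}{Assumption}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Tm}{\widetilde T^{(m)}}
\newcommand{\Vh}{\widehat V_m}

\title{Normal Approximation and Inference for Binarized Subgraph Counts of Exchangeable Hyperedge Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
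Networks built from sampled interactions are usually binarized before their subgraphs are counted. Under an exchangeable hyperedge model, the limiting distribution of these counts has been an open problem, even for triangles. We prove a Berry--Esseen bound that holds for every subgraph, every sample size and every hyperedge distribution for which the variance is finite and positive. The distance to normality is at most a logarithmic factor times the square root of a Lindeberg ratio, which records the effect of deleting one hyperedge. The same bound holds for any sum of increasing events that can each be certified by a bounded number of observations. The logarithm is necessary: in a light-tailed model, the Lindeberg ratio can vanish along a subsequence on which the limit is a reflected lognormal law. We deduce that all binarized subgraph counts are asymptotically normal when pairwise co-occurrence probabilities decay polynomially and hyperedge sizes have all moments, whatever the higher-order structure. For power-law models, including the Hollywood model, we also obtain a central limit theorem for the clustering coefficient. Finally, the jackknife gives asymptotically conservative confidence intervals whose length exceeds the standard deviation by at most the square root of a logarithmic factor.
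\end{abstract}

\section{Introduction}

Many networks are records of interactions. A coauthorship network is assembled from papers, and an actor network from movies. For such data the interaction is the natural sampling unit, which leads to the edge exchangeable models of Crane and Dempsey (2018) and Cai, Campbell, and Broderick (2016). The summaries reported in practice, however, are mostly computed from the binarized graph, in which two vertices are joined if they have interacted at least once. Triangle counts and the clustering coefficient are the standard examples.

Bhattacharya, Chakraborty, and Lunde (2025) initiated the study of inference for subgraph counts under exchangeable hyperedge models. Counts that respect multiplicity are U-statistics, and they prove asymptotic normality for these. Binarized counts behave differently. With finitely many vertices they are eventually constant. With infinitely many, those authors obtain a central limit theorem for one statistic, the number of distinct hyperedges of a given size. Their proof rests on negative association, and they leave other binarized counts as an open problem.

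The difficulty is that one hyperedge creates many edges, while one edge can be created by many hyperedges. Edges are therefore dependent, and the count is in general not a polynomial of bounded degree in the hyperedge indicators. Moreover, edges between hubs lie in very many subgraphs but are almost surely present, so they must not be charged as sources of fluctuation.

Existing limit theorems concern more special settings. When all hyperedges are pairs, Janson (2018) derives the normality of the number of distinct edges from the occupancy theory of Karlin (1967) and Dutko (1989), and Eriksson (2025) treats the number of vertices under a connectivity assumption. Subgraph counts with independent or conditionally independent edges have a long history (Ruci\'nski (1988), Barbour, Karo\'nski, and Ruci\'nski (1989), Bickel, Chen, and Levina (2011), Privault and Serafin (2020)); see Chatterjee et al.\ (2025) and Zhang, Feng, and Hu (2026) for recent inhomogeneous results. The closest work is on random intersection graphs, where a hyperedge contains each of $n$ vertices independently with the same probability $p$. For cliques in that model with $m$ hyperedges and $mp^3$ small, Rybarczyk and Serafin (2026) give a necessary and sufficient condition for normality, with rates. Their analysis of clique covers uses the homogeneous product form of the model.

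General normal approximation bounds for functions of independent variables or Poisson processes are also available (Chatterjee (2008), Last, Peccati, and Schulte (2016), Lachi\`eze-Rey and Peccati (2017), Shao and Zhang (2025)). To apply them one must control how pairs of observations interact. This is usually done through spatial structure, as in del Barrio (2015) and Trauthwein and Yukich (2026). An arbitrary hyperedge distribution has no such structure.

\subsection{Our Contributions}

We show that, for subgraph counts, the interaction between observations needs no separate hypothesis. Theorem~\ref{thm-main} bounds the Kolmogorov distance to normality in terms of the effect of deleting a single hyperedge. The only property used is that each copy of a subgraph is witnessed by a bounded number of hyperedges. The theorem therefore also covers degree-filtered counts, degree distributions and counts of nearby pairs. Proposition~\ref{prop-sharp} shows that its logarithmic factor has the right order.

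We then verify the criterion for every subgraph over a nonparametric class of models with hubs (Theorem~\ref{thm-poly}). The class restricts only the size of a hyperedge and the probability that it contains a given pair. In the power-law case the Berry--Esseen rate is $n^{-1/2+o(1)}$, where $n$ is the order of the number of non-isolated vertices, and the clustering coefficient is asymptotically normal (Corollary~\ref{cor-power}).

Finally, Theorem~\ref{thm-jack} turns these results into confidence intervals that need no tuning parameter and no estimate of a tail index.

\section{Problem Setup and Notation}

We write $[m]=\{1,\dots,m\}$, $\|X\|_p=(\E|X|^p)^{1/p}$, and $\Phi$ for the standard normal distribution function. The letters $c,C$ denote positive constants, and $a\asymp b$ means $cb\le a\le Cb$. In Theorems~\ref{thm-main} and \ref{thm-jack} the constant $C$ is absolute. In results about a particular model, constants may depend on the model and the subgraph.

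\subsection{Exchangeable Hyperedge Models}

A hyperedge is a finite subset of $\N$. By de Finetti's theorem, an exchangeable sequence of hyperedges is conditionally i.i.d. As in Bhattacharya et al.\ (2025), we condition on the directing measure and observe independent hyperedges $h_1,\dots,h_m$ with common law $P$. We write $h$ for a generic draw. The binarized graph $\bar G_m$ joins two vertices if some $h_i$ contains both. Let $H$ be a graph with $v_H$ vertices, $e_H\ge1$ edges and no isolated vertices. Its binarized count is
\[
\Tm(H)=\sum_{K\cong H}\one(K\subseteq \bar G_m),
\]
where $K$ ranges over the copies of $H$ in the complete graph on $\N$.

\subsection{Certifiable Counts}

The notion of a certificate is familiar from the concentration inequalities of Talagrand (1995).

\begin{definition}
Let $w\ge1$ be an integer. A $\{0,1\}$-valued function $Y$ of a finite multiset of hyperedges is \emph{$w$-certifiable} if it is increasing and every multiset with $Y=1$ contains one of size at most $w$ with $Y=1$, called a \emph{certificate}. A \emph{$w$-certifiable count} is a countable sum $F=\sum_K a_KY_K$ of such functions with real coefficients. We put $F^+=\sum_K|a_K|Y_K$.
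\end{definition}

\begin{example}[Subgraph Counts]
The count $\Tm(H)$ is $e_H$-certifiable, since one hyperedge per edge witnesses a copy. If only copies whose vertices all lie in at least $d$ hyperedges are counted, one may take $w=e_H+dv_H$. By inclusion--exclusion, the number of induced copies is a $\binom{v_H}{2}$-certifiable count with signed coefficients.
\end{example}

\begin{example}[Other Network Statistics]
The number of distinct hyperedges of a given size is $1$-certifiable. The number of vertices with at least $d$ neighbors in $\bar G_m$ is $d$-certifiable, and so is the number of pairs at distance at most $d$.
\end{example}

For an index set $I$, let $F(I)$ be the value of $F$ on $(h_i)_{i\in I}$. For $i\in I$ define
\[
\partial_iF(I)=F(I)-F(I\setminus\{i\}),\qquad D_i(I)=\partial_iF^+(I)\ge0 .
\]
We omit $I$ when $I=[m]$. For a subgraph count, $D_i$ is the number of copies lost when $h_i$ is deleted. We always assume that $\|F^+\|_2<\infty$ and $\sigma_m^2=\Var F>0$. Put
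\[
W=\frac{F-\E F}{\sigma_m},\qquad d_m=\sup_z|\PP(W\le z)-\Phi(z)|,\qquad \Vh=\sum_{i=1}^m(\partial_iF)^2 .
\]
With $\psi(t)=\min(t^2,t^4)$, the Lindeberg ratios and the logarithmic factor are
\begin{equation}\label{eq-L}
L_{m,b}=m\,\E\,\psi\Big(\frac{D_1([b])}{\sigma_m}\Big),\qquad L_m=L_{m,m},\qquad \ell_m=\log\frac{2w\|F^+\|_2}{\sigma_m}\ \ge\log2 .
\end{equation}

\section{Inference for Binarized Subgraph Counts}

Section~\ref{sec-be} gives the general bound, Section~\ref{sec-poly} applies it under polynomial decay, and Section~\ref{sec-jack} treats confidence intervals. Proofs are in the Supplement.

\subsection{A Berry--Esseen Bound for Arbitrary Hyperedge Distributions}\label{sec-be}

\begin{theorem}[Berry--Esseen Bound for Certifiable Counts]\label{thm-main}
For every $P$, every $m$ and every $w$-certifiable count $F$:
\begin{enumerate}
\item[(a)] for each integer $1\le k\le m/(8w)$,
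\[
d_m\le C\,\frac{wm}{k}\sqrt{L_{m,m-k}}\,;
\]
\item[(b)] in terms of the full sample alone,
\[
d_m\le C\,w^2\,\ell_m\sqrt{L_m}.
\]
\end{enumerate}
\end{theorem}

The bounds are non-asymptotic, so $P$, $F$ and $w$ may all vary with $m$. Since $\psi(t)\le t^p$ for $2\le p\le4$, part (b) gives, for $T=\Tm(H)$,
\[
d_m\le C_H\,\log\Big(2+\frac{\E T}{\sigma_m}\Big)\Big(\frac{\sum_i\E D_i^p}{\sigma_m^p}\Big)^{1/2},\qquad 2<p\le4 .
\]
Thus the classical Lyapunov condition, strengthened by a logarithm, implies normality of any binarized subgraph count. For fixed $P$ with $\E|h|^{2v_H}<\infty$, the logarithm is $O(\log m)$ whenever $\sigma_m\ge1$. Part (a) removes it if discarding a small fixed fraction of the sample changes the Lindeberg ratio by only a constant factor. In general it cannot be removed.

\begin{prop}[Sharpness of the Logarithmic Factor]\label{prop-sharp}
For every connected $H$ there are a distribution $P$ with $\E e^{|h|}<\infty$ and sample sizes $m_j\to\infty$ along which the count $\Tm(H)$ satisfies
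\[
\ell_m\to\infty,\qquad L_m=O(\ell_m^{-2}),\qquad W\xrightarrow{\mathcal L}\frac{e^{1/2}-e^{Z}}{\sqrt{e^2-e}},\quad Z\sim N(0,1).
\]
In particular, $L_m\to0$ does not imply normality, and the factor $\ell_m$ in Theorem~\ref{thm-main}(b) cannot be replaced by any $o(\ell_m)$.
\end{prop}

In this example a region of the graph is almost complete, and each hyperedge there removes a small fraction of the missing edges. The individual effects are small, but they multiply.

We now outline the proof of Theorem~\ref{thm-main}. Stein's method reduces the problem to the second differences $\partial_i\partial_jF$. Two hyperedges can interact in a copy $K$ in two ways: both are needed, or either one can replace the other. For given $i$ and $K$, each case occurs for at most $w$ indices $j$. The second case is invisible in $D_i$. It becomes visible, with probability about $k/m$, after $k$ random hyperedges are deleted. This bounds second differences by first differences in a smaller sample and leads to (a). For (b), we show that a hyperedge needed in the smaller sample usually remains needed in the full one, provided that $m/k$ is logarithmically large.

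\subsection{Asymptotic Normality Under Polynomial Decay}\label{sec-poly}

Theorem 3.7 of Bhattacharya et al.\ (2025) assumes that the ranked hyperedge probabilities are proportional to $j^{-\alpha}$. That hypothesis does not suffice for triangles.

\begin{remark}
Let $h$ equal the pair $f_j$ with probability proportional to $j^{-\alpha}$, $\alpha>1$. For each $J=2^{4^r}$, $r\ge1$, arrange $f_J$ and the pairs $f_j$ with $\sqrt J<j\le2\sqrt J$ as $\sqrt J/2$ triangles sharing the edge $f_J$. Use disjoint vertex sets for different $J$, and let all other pairs be isolated. Take $m=\lceil J^\alpha\rceil$. With probability tending to one, all $f_j$ with $j\le2\sqrt J$ are seen and no later shared edge is. The probability of seeing $f_J$ tends to a limit in $(0,1)$. The triangle count thus concentrates on two values, although its variance diverges.
\end{remark}

We instead impose decay on the probability $p_{ij}=\PP(\{i,j\}\subseteq h)$ that two given vertices interact.

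\begin{assumption}\label{ass}
All moments of $|h|$ are finite, and $p_{ij}\asymp\kappa(i,j)$ for $i\ne j$. Here $\kappa$ is a positive symmetric function on $[1,\infty)^2$ such that, for some $1<\alpha\le\beta$,
\[
t^{-\beta}\le\frac{\kappa(tx,y)}{\kappa(x,y)}\le t^{-\alpha}\qquad\text{for all }t,x,y\ge1 .
\]
\end{assumption}

Nothing further is assumed about the joint inclusion of three or more vertices. The function $\kappa$ need not factorize, and the class is closed under finite mixtures.

For large $m$, let $\mathcal X_m$ consist of the triples $(x,u,u')$ in which $uu'$ is an edge of $H$ and $x\in[1,\infty)^{V(H)}$ satisfies $m\kappa(x_s,x_t)\ge1$ on every edge $st$, with equality on $uu'$. Such a triple describes copies whose edges are all reasonably likely, and one of whose edges is still uncertain. Define
\[
M_k=\max_{\mathcal X_m}\ x_ux_{u'}\prod_{t\ne u,u'}x_t^{\,k},\qquad N_m=\min\{xy: m\kappa(x,y)=1\}\ \ge cm^{1/\beta}.
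\]

\begin{theorem}[Central Limit Theorem for All Binarized Subgraph Counts]\label{thm-poly}
Under Assumption~\ref{ass}, for every $H$, the count $\Tm(H)$ satisfies $cM_2\le\sigma_m^2\le m^{o(1)}M_2$ for large $m$, and
\[
d_m\le C\ell_m\sqrt{L_m}\le m^{o(1)}N_m^{-1/2}\le m^{-1/(2\beta)+o(1)} .
\]
If the correlation matrix of finitely many such counts converges, their standardized versions are jointly asymptotically normal.
\end{theorem}

The exponents are explicit for power laws. Let $a(H)$ be the fractional independence number of $H$, that is, the maximum of $\sum_ty_t$ over $y\ge0$ with $y_s+y_t\le1$ on every edge. Let $\triangle$ be the triangle and $\wedge$ the two-star. The clustering coefficient and its population version are
\[
\widehat{\mathcal C}_m=\frac{3\Tm(\triangle)}{\Tm(\wedge)},\qquad \mathcal C_m=\frac{3\,\E\Tm(\triangle)}{\E\Tm(\wedge)} .
\]

\begin{corollary}[Power-Law Models]\label{cor-power}
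Suppose that $|h|$ has all moments and $p_{ij}\asymp(ij)^{-\alpha}$ with $\alpha>1$. Put $n=m^{1/\alpha}$.
\begin{enumerate}
\item[(a)] For every $H$,
\[
\E\Tm(H)=n^{a(H)+o(1)},\qquad \sigma_m=n^{a(H)-1/2+o(1)},\qquad d_m\le n^{-1/2+o(1)} .
\]
\item[(b)] There are $\tau_m=n^{-1/2+o(1)}$ such that $(\widehat{\mathcal C}_m/\mathcal C_m-1)/\tau_m\xrightarrow{\mathcal L}N(0,1)$.
\end{enumerate}
\end{corollary}

An integer-valued statistic has $d_m\ge c/\sigma_m$ when $\sigma_m\ge1$. Hence the rate in (a) is optimal for the edge count, and the power $1/2$ of $L_m$ in Theorem~\ref{thm-main} cannot be increased.

The corollary applies when $h$ is the set of distinct values among a random number of independent draws from weights $q_j\asymp j^{-\alpha}$, provided that this number has all moments and can exceed one. In particular, it applies under this moment condition to the Hollywood model of Crane and Dempsey (2018) with discount parameter $1/\alpha\in(0,1)$, conditionally on its weights. Indeed, the ranked weights are almost surely of order $j^{-\alpha}$ (Pitman (2006), Chapter 3).

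\subsection{Variance Estimate Using the Jackknife}\label{sec-jack}

The inequality of Efron and Stein (1981) gives $\E\Vh\ge\sigma_m^2$; see Lin, Lunde, and Sarkar (2020) for the jackknife under vertex exchangeability. For inference we also need $\Vh$ to concentrate, and its mean not to be too large.

\begin{theorem}[Jackknife Confidence Intervals]\label{thm-jack}
Let $F$ be a $w$-certifiable count, with $w$ fixed.
\begin{enumerate}
\item[(a)] If $\ell_m\sqrt{L_m}\to0$, then $\E|\Vh-\E\Vh|=o(\sigma_m^2)$, and for every $z>0$,
\[
\liminf_{m\to\infty}\PP\big(|F-\E F|\le z\,\Vh^{1/2}\big)\ge2\Phi(z)-1 .
\]
Here $P$ and $F$ may vary with $m$.
\item[(b)] Suppose that $P$ and $F$ are fixed, that all $a_K\ge0$, and that repeating a hyperedge does not change $F$. If $\ell_m=o(m)$, which follows from the hypothesis of (a), then for all large $m$,
\[
\sigma_m^2\le\E\Vh\le Cw\,\ell_m\,\sigma_m^2 .
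\]
\end{enumerate}
\end{theorem}

Under Assumption~\ref{ass}, the interval $\Tm(H)\pm z(\sum_iD_i^2)^{1/2}$ is therefore asymptotically valid for $\E\Tm(H)$, for every $H$. Its length is $O_P(\sigma_m\sqrt{\log m})$.

\begin{remark}\label{rem-cc}
In the setting of Corollary~\ref{cor-power}, let $D_i^\triangle$ and $D_i^\wedge$ be the numbers of triangles and two-stars lost when $h_i$ is deleted. Then
\[
\widehat{\mathcal C}_m\pm z\,\widehat{\mathcal C}_m\bigg\{\sum_{i=1}^m\Big(\frac{D_i^\triangle}{\Tm(\triangle)}-\frac{D_i^\wedge}{\Tm(\wedge)}\Big)^2\bigg\}^{1/2}
\]
covers $\mathcal C_m$ with asymptotic probability at least $2\Phi(z)-1$.
\end{remark}

\section{Discussion}

Normal approximation for binarized counts can be reduced to estimating the variance and the effect of one deleted interaction. The proof of Theorem~\ref{thm-main} never uses that the observations are sets, so it holds for certifiable counts of any i.i.d.\ sample.

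Three limitations remain. Our criterion is sufficient, and its form is sharp, but we do not characterize all models with a normal limit. Assumption~\ref{ass} requires a common ordering of the vertices by popularity, so models without one must be checked directly against Theorem~\ref{thm-main}. Finally, the jackknife intervals may be conservative, and we do not claim that $\Vh/\sigma_m^2\to1$.

\section*{References}
\begingroup\small
\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Atserias, A., Grohe, M., and Marx, D. (2013). Size bounds and query plans for relational joins. \emph{SIAM J. Comput.} 42.

Barbour, A. D., Karo\'nski, M., and Ruci\'nski, A. (1989). A central limit theorem for decomposable random variables with applications to random graphs. \emph{J. Combin. Theory Ser. B} 47.

Bhattacharya, A., Chakraborty, N., and Lunde, R. (2025). Statistical inference for subgraph frequencies of exchangeable hyperedge models. arXiv:2508.13258.

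Bickel, P. J., Chen, A., and Levina, E. (2011). The method of moments and degree distributions for network models. \emph{Ann. Statist.} 39.

Cai, D., Campbell, T., and Broderick, T. (2016). Edge-exchangeable graphs and sparsity. \emph{Adv. Neural Inf. Process. Syst.} 29.

Chatterjee, Sourav (2008). A new method of normal approximation. \emph{Ann. Probab.} 36.

Chatterjee, Sayak, Chatterjee, A., Chakraborty, A., and Bhattacharya, B. B. (2025). Asymptotic normality of subgraph counts in sparse inhomogeneous random graphs. arXiv:2512.12937.

Chen, L. H. Y., Goldstein, L., and Shao, Q.-M. (2011). \emph{Normal Approximation by Stein's Method}. Springer.

Crane, H. and Dempsey, W. (2018). Edge exchangeable models for interaction networks. \emph{J. Amer. Statist. Assoc.} 113.

del Barrio, E. (2015). Berry--Esseen bounds for weighted averages of Poisson avoidance functionals. arXiv:1512.04269.

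Dutko, M. (1989). Central limit theorems for infinite urn models. \emph{Ann. Probab.} 17.

Efron, B. and Stein, C. (1981). The jackknife estimate of variance. \emph{Ann. Statist.} 9.

Eriksson, E. (2025). Edge exchangeable graphs: connectedness, Gaussianity and completeness. arXiv:2501.09511.

Friedgut, E. and Kahn, J. (1998). On the number of copies of one hypergraph in another. \emph{Israel J. Math.} 105.

Gy\'arf\'as, A. (1977). Partition covers and blocking sets in hypergraphs (in Hungarian). \emph{MTA SZTAKI Tanulm\'anyok} 71.

Ivanisvili, P., van Handel, R., and Volberg, A. (2020). Rademacher type and Enflo type coincide. \emph{Ann. of Math.} 192.

Janson, S. (2018). On edge exchangeable random graphs. \emph{J. Stat. Phys.} 173.

Karlin, S. (1967). Central limit theorems for certain infinite urn schemes. \emph{J. Math. Mech.} 17.

Lachi\`eze-Rey, R. and Peccati, G. (2017). New Berry--Esseen bounds for functionals of binomial point processes. \emph{Ann. Appl. Probab.} 27.

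Last, G., Peccati, G., and Schulte, M. (2016). Normal approximation on Poisson spaces: Mehler's formula, second order Poincar\'e inequalities and stabilization. \emph{Probab. Theory Related Fields} 165.

Lin, Q., Lunde, R., and Sarkar, P. (2020). On the theoretical properties of the network jackknife. arXiv:2004.08935.

Pitman, J. (2006). \emph{Combinatorial Stochastic Processes}. Springer.

Privault, N. and Serafin, G. (2020). Normal approximation for sums of weighted $U$-statistics: application to Kolmogorov bounds in random subgraph counting. \emph{Bernoulli} 26.

Ruci\'nski, A. (1988). When are small subgraphs of a random graph normally distributed? \emph{Probab. Theory Related Fields} 78.

Rybarczyk, K. and Serafin, G. (2026). Normal approximation for subgraph counts in random intersection graphs: the case of cliques. arXiv:2610.27128.

Shao, Q.-M. and Zhang, Z.-S. (2019). Berry--Esseen bounds of normal and nonnormal approximation for unbounded exchangeable pairs. \emph{Ann. Probab.} 47.

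Shao, Q.-M. and Zhang, Z.-S. (2025). Berry--Esseen bounds for functionals of independent random variables. \emph{Stochastic Process. Appl.} 183.

Talagrand, M. (1995). Concentration of measure and isoperimetric inequalities in product spaces. \emph{Publ. Math. IH\'ES} 81.

Trauthwein, T. and Yukich, J. E. (2026). Second-order Poincar\'e inequalities and localization on the Poisson space. arXiv:2605.23292.

Zhang, S., Feng, Q., and Hu, Z. (2026). Asymptotic normality for triangle counting in the sparse $\beta$-model. arXiv:2603.01395.

\endgroup

\newpage
\appendix
\begin{center}\Large\bf Supplement\end{center}

Sections~\ref{app-be}, \ref{app-poly} and \ref{app-jack} contain the proofs for Sections~\ref{sec-be}, \ref{sec-poly} and \ref{sec-jack}, respectively.

\section{Proofs for Section~\ref{sec-be}}\label{app-be}

In the proof of Theorem~\ref{thm-main} we scale $F$ so that $\sigma_m=1$. The function $\psi(t)=t^2\min(t,1)^2$ is increasing on $[0,\infty)$ and satisfies $\psi(s+t)\le16\max\{\psi(s),\psi(t)\}$. Also, $\psi(\sqrt u)$ lies between the convex function $u^2/(1+u)$ and twice that function. Hence, for $X\ge0$,
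\begin{equation}\label{eq-jensen}
\psi(\E X)\le\psi(\|X\|_2)\le2\,\E\psi(X),
\end{equation}
and likewise for conditional expectations. We use the Efron--Stein inequality in the following form. If $X$ is a function of independent variables and $X^{(i)}$ does not depend on the $i$th one, then $\Var X\le\sum_i\E(X-X^{(i)})^2$.

Call $i$ \emph{pivotal} for $Y_K$ in $I$ if $\partial_iY_K(I)=1$. A pivotal index lies in every certificate contained in $I$, so there are at most $w$ of them. In particular,
\begin{equation}\label{eq-self}
\textstyle\sum_iD_i\le wF^+ .
\end{equation}

Fix $1\le k\le m/(8w)$ and put $\theta=8wm/k$ and $L=L_{m,m-k}$. Let $U_i^2$ be the average of $D_i([m]\setminus S)^2$ over all $k$-subsets $S$ of $[m]\setminus\{i\}$, with $U_i\ge0$. By \eqref{eq-jensen},
\begin{equation}\label{eq-U}
\E\psi(U_i)\le2L/m .
\end{equation}
For $i\neq j$, write $\partial_{ij}F=\partial_iF([m])-\partial_iF([m]\setminus\{j\})$. This is symmetric in $i$ and $j$.

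\begin{lemma}[Second Differences]\label{lem-second}
For every $i$, almost surely,
\[
|\partial_iF|\le D_i\le2U_i,\qquad \sum_{j\ne i}|\partial_{ij}F|\le\theta U_i,\qquad \sum_{j\ne i}(\partial_{ij}F)^2\le\theta U_i^2 .
\]
\end{lemma}

\begin{proof}
Fix the sample, and let $S$ be a uniform $k$-subset of $[m]\setminus\{i\}$. It misses a given set of at most $2w$ indices with probability at least $1-2wk/(m-1)\ge1/2$. The same bound holds conditionally on $j\in S$, for $j$ outside that set.

If $i$ is pivotal for $Y_K$ in $[m]$ and $S$ misses a certificate, then $i$ is pivotal in $[m]\setminus S$. Summing over $K$ gives $D_i\le2\E_SD_i([m]\setminus S)\le2U_i$.

Let $\mathcal K_j^\pm=\{K:\partial_{ij}Y_K=\pm1\}$ and $A_j^\pm=\sum_{K\in\mathcal K_j^\pm}|a_K|$. If $K\in\mathcal K_j^+$, then $i$ and $j$ are both pivotal in $[m]$. If $K\in\mathcal K_j^-$, then $i$ is pivotal in $[m]\setminus\{j\}$ and $j$ is pivotal in $[m]\setminus\{i\}$. So, for either sign, each $K$ belongs to $\mathcal K_j^\pm$ for at most $w$ indices $j$.

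Suppose that $K,K'\in\mathcal K_j^-$, and choose a certificate for each in $[m]\setminus\{j\}$. If $S$ contains $j$ and misses both certificates, then $i$ is pivotal for both $Y_K$ and $Y_{K'}$ in $[m]\setminus S$. This has probability at least $k/(2m)$. If $K,K'\in\mathcal K_j^+$, the same conclusion has probability at least $1/2\ge k/(2m)$. Summing over $K=K'$, and then over all pairs, gives
\[
\sum_jA_j^\pm\le\frac{2wm}k\,\E_SD_i([m]\setminus S),\qquad \sum_j(A_j^\pm)^2\le\frac{2wm}k\,\E_SD_i([m]\setminus S)^2 .
\]
The lemma follows because $|\partial_{ij}F|\le A_j^++A_j^-$.
\end{proof}

The next lemma is a form of the resampling bound of Chatterjee (2008), with the monotonicity argument of Shao and Zhang (2019, 2025). We include its proof.

For $0<s<1$, let $\omega_j=(h_j,h_j',\epsilon_j)$, $j\in[m]$, have independent entries, with $h_j,h_j'\sim P$ and $\epsilon_j\sim\mathrm{Bernoulli}(s)$. Let $\mathbf h=(h_j)$. Let $\tilde{\mathbf h}$ have $j$th entry $h_j$ if $\epsilon_j=1$ and $h_j'$ otherwise. Define $x_j\in\mathbb R^4$ by evaluating $\partial_jF$ on the following four samples, in this order:
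\begin{center}
$\mathbf h$; \quad $\mathbf h$ with $j$th entry $h_j'$; \quad $\tilde{\mathbf h}$ with $j$th entry $h_j$; \quad $\tilde{\mathbf h}$ with $j$th entry $h_j'$.
\end{center}
Each of these samples, and also $\tilde{\mathbf h}$, is an i.i.d.\ sample from $P$ that is independent of $(\epsilon_1,\dots,\epsilon_m)$. For $t\in\mathbb R^4$ put
\[
G_1(t)=\tfrac12(t_1-t_2)(t_3-t_4),\qquad G_2(t)=(t_1-t_2)|t_3-t_4| .
\]

\begin{lemma}[Stein Bound]\label{lem-stein}
\[
d_m\le\int_0^1\Big\{\E\Big|\sum_j\big(G_1(x_j)-\E G_1(x_j)\big)\Big|+2\,\E\Big|\sum_jG_2(x_j)\Big|\Big\}\,ds .
\]
\end{lemma}

\begin{proof}
Let $\Delta_j=x_{j,1}-x_{j,2}$ and $\Delta_j^*=x_{j,3}-x_{j,4}$. For Lipschitz $f$, the function $s\mapsto\E f(W(\mathbf h))W(\tilde{\mathbf h})$ is a polynomial. It vanishes at $0$, equals $\E Wf(W)$ at $1$, and has derivative $\sum_j\E f(W)\Delta_j^*$. Swapping $h_j$ and $h_j'$ maps $(W,\Delta_j,\Delta_j^*)$ to $(W-\Delta_j,-\Delta_j,-\Delta_j^*)$. Therefore
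\begin{equation}\label{eq-cov}
\E Wf(W)=\frac12\int_0^1\sum_j\E\big[\Delta_j^*\{f(W)-f(W-\Delta_j)\}\big]\,ds .
\end{equation}
Taking $f(y)=y$ shows that $\int_0^1\sum_j\E G_1(x_j)\,ds=1$.

Now let $f$ be the bounded solution of $f'(y)-yf(y)=\one(y\le z)-\Phi(z)$. Then $|f'|\le1$, $|yf(y)|\le1$, and $yf(y)$ is increasing (Chen, Goldstein, and Shao (2011), Lemma 2.3). Put $\gamma(y)=yf(y)+\one(y>z)$. Up to a constant, $f'$ is the difference of the two increasing summands of $\gamma$. So for all real $y$ and $\Delta$,
\[
|f(y)-f(y-\Delta)-\Delta f'(y)|\le\Delta\{\gamma(y)-\gamma(y-\Delta)\}.
\]
Replacing the increment in \eqref{eq-cov} by $\Delta_jf'(W)$ thus costs at most the integral of
\[
\frac12\sum_j\E\big[|\Delta_j^*|\Delta_j\{\gamma(W)-\gamma(W-\Delta_j)\}\big]=\E\Big[\gamma(W)\sum_jG_2(x_j)\Big],
\]
where we used the swap again. The lemma follows from $|\gamma|\le2$, $|f'|\le1$ and $\PP(W\le z)-\Phi(z)=\E[f'(W)-Wf(W)]$.
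\end{proof}

The samples in $x_j$ change with $j$, whereas Lemma~\ref{lem-second} concerns one sample. We therefore compare $\sum_jG_1(x_j)$ with a sum that involves only $\mathbf h$ and $\tilde{\mathbf h}$. The weights $\rho_j$ below are those of the Margulis--Russo formula; Ivanisvili, van Handel, and Volberg (2020) use them in a similar way.

\begin{lemma}[Concentration]\label{lem-conc}
Let $\bar\rho=\{s(1-s)\}^{-1/2}$. The integrand in Lemma~\ref{lem-stein} is at most $C(L+\bar\rho\,\theta\sqrt L)$. Moreover, $\E|\Vh-\E\Vh|\le C(L+\theta\sqrt L)$.
\end{lemma}

\begin{proof}
\emph{Step 1: truncation.} Let $\chi(y)=\max(-1,\min(y,1))$, and let $t_j=\chi(x_j)$ coordinatewise. For $G=G_1$ or $G_2$, the difference $G(x_j)-G(t_j)$ vanishes unless $\|x_j\|_\infty>1$, and so it is at most $8\psi(\|x_j\|_\infty)$ in absolute value. By Lemma~\ref{lem-second} and \eqref{eq-U}, replacing every $x_j$ by $t_j$ costs at most $CL$. Put
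\[
\xi_j=\chi(\partial_jF(\mathbf h)),\quad \tilde\xi_j=\chi(\partial_jF(\tilde{\mathbf h})),\quad \rho_j=\frac{\epsilon_j-s}{s(1-s)},\quad \Gamma=\sum_j\rho_j\xi_j\tilde\xi_j .
\]
Note that $|\rho_j|\ge1$ and $\E\rho_j^2=\bar\rho^2$. A superscript $(i)$ will mean that a quantity is computed after deleting index $i$ from all samples and sums. Such a quantity does not depend on $\omega_i$.

\emph{Step 2: sums of conditionally centered terms.} Let $V_j$ be either $G_1(t_j)-\rho_j\xi_j\tilde\xi_j$ or $G_2(t_j)$. We claim that in both cases
\begin{equation}\label{eq-V}
\textstyle\E(\sum_jV_j)^2\le C\bar\rho^2\theta^2L .
\end{equation}
The vector $t_j$ does not depend on $\epsilon_j$. Averaging $\rho_j\xi_j\tilde\xi_j$ over $\epsilon_j$ gives $t_{j,1}(t_{j,3}-t_{j,4})$. The average of the first choice of $V_j$ is then $-\frac12(t_{j,1}+t_{j,2})(t_{j,3}-t_{j,4})$. This and $G_2(t_j)$ both change sign when $h_j$ and $h_j'$ are swapped. So $V_j$ has mean zero given $(\omega_l)_{l\ne j}$, and so does $V_j^{(i)}$. It follows that $\E V_iV_j=\E(V_i-V_i^{(j)})(V_j-V_j^{(i)})$ for $i\ne j$. This gives a discrete form of the usual $L^2$ bound for a Skorokhod integral:
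\[
\E\Big(\sum_jV_j\Big)^2\le\sum_j\E\Big[V_j^2+\sum_{i\ne j}\big(V_j-V_j^{(i)}\big)^2\Big].
\]
Let $Z_j$ be the sum of the values of $U_j$ on the four samples defining $x_j$. Lemma~\ref{lem-second} gives, in Euclidean norm,
\[
\|t_j\|\le C\min(Z_j,1),\qquad \sum_{i\ne j}\|t_j-t_j^{(i)}\|^2\le\theta Z_j^2 .
\]
Since $\|t_j^{(i)}\|\le2$, these imply $\|t_j^{(i)}\|^2\le C\theta\min(Z_j,1)^2$. Also $|V_j|\le C|\rho_j|\|t_j\|^2$ and
\[
|V_j-V_j^{(i)}|\le C|\rho_j|\,\|t_j-t_j^{(i)}\|\,\big(\|t_j\|+\|t_j^{(i)}\|\big).
\]
The expression in square brackets is thus at most $C\rho_j^2\theta^2\psi(Z_j)$. Conditioning on $(\epsilon_l)$ and applying \eqref{eq-U} to each sample proves \eqref{eq-V}.

\emph{Step 3: the variance of $\Gamma$.} For $i\ne j$, let $A_{ij}=\min(2,|\partial_{ij}F(\mathbf h)|)$, and let $A_{ii}=0$. Define $\tilde A_{ij}$ in the same way from $\tilde{\mathbf h}$. Then $|\Gamma-\Gamma^{(i)}|$ is at most
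\begin{equation}\label{eq-four}
|\rho_i\xi_i\tilde\xi_i|+\sum_j|\rho_j|A_{ij}|\tilde\xi_j|+\sum_j|\rho_j|\tilde A_{ij}|\xi_j|+\sum_j|\rho_j|\big(A_{ij}^2+\tilde A_{ij}^2\big).
\end{equation}
We show that the second moments of each of these four terms sum over $i$ to at most $C\bar\rho^2\theta^2L$. For the first, use $\xi_i^2\tilde\xi_i^2\le\xi_i^4+\tilde\xi_i^4$, the bound $\xi_i^4\le\psi(2U_i)$, and its analogue for $\tilde{\mathbf h}$.

For the last, Lemma~\ref{lem-second} gives $\sum_jA_{ij}^2\le2\theta\min(U_i,U_i^2)$. Since $\mathbf h$ is independent of $(\rho_j)$,
\[
\E\Big(\sum_j|\rho_j|A_{ij}^2\Big)^2\le\bar\rho^2\,\E\Big(\sum_jA_{ij}^2\Big)^2\le4\bar\rho^2\theta^2\,\E\psi(U_i),
\]
and the same bound holds with $\tilde A$.

For the second, we use two inequalities for $u\ge0$ and $0\le y\le1$:
\[
uy^2\le u\min(u,1)^2+y^3,\qquad uy^3\le\psi(u)+y^4 .
\]
Both follow by considering $u\ge y$ and $u<y$ separately. By Cauchy--Schwarz and Lemma~\ref{lem-second},
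\begin{align*}
\sum_i\Big(\sum_j|\rho_j|A_{ij}|\tilde\xi_j|\Big)^2
&\le\theta\sum_{i,j}\rho_j^2A_{ij}U_i\tilde\xi_j^2\\
&\le\theta\sum_{i,j}\rho_j^2A_{ij}U_i\min(U_i,1)^2+\theta\sum_{i,j}\rho_j^2A_{ij}|\tilde\xi_j|^3 .
\end{align*}
In the first sum on the last line, average over $(\rho_j)$ and then sum over $j$. Its expectation is at most $\bar\rho^2\theta^2\sum_i\E\psi(U_i)$. In the second, sum over $i$ and use the symmetry of $A$. It is at most $\theta^2\sum_j\rho_j^2\{\psi(U_j)+\tilde\xi_j^4\}$. Both have expectation at most $C\bar\rho^2\theta^2L$. The third term of \eqref{eq-four} is treated by exchanging $\mathbf h$ and $\tilde{\mathbf h}$.

The Efron--Stein inequality now gives $\Var\Gamma\le C\bar\rho^2\theta^2L$. With Steps 1 and 2, this proves the first claim. For the second, note that $\E|\Vh-\sum_j\xi_j^2|\le CL$, and apply Step 3 with $\rho_j\equiv1$ and $\tilde{\mathbf h}=\mathbf h$.
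\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(a)]
Since $\int_0^1\bar\rho\,ds=\pi$, Lemmas~\ref{lem-stein} and \ref{lem-conc} give $d_m\le C(L+\theta\sqrt L)$. This proves the claim if $L\le1$. If $L>1$, the claim follows from $d_m\le1$.
\end{proof}

To prove (b), we compare first differences at two sample sizes. The counting step below adapts the classical branching bound for minimal transversals of a hypergraph of bounded rank (Gy\'arf\'as (1977)).

\begin{lemma}[Stability of Pivotal Hyperedges]\label{lem-stable}
Let $r,k\ge1$ be integers with $9wrk\le m$, and put $b=m-k$. For $i\le b$ there is $B_i\ge0$ such that
\[
D_i([b])\le2\,\E[D_i\mid h_1,\dots,h_b]+B_i,\qquad m\,\E B_i^2\le2w2^{-r}\|F^+\|_2^2 .
\]
\end{lemma}

\begin{proof}
Call $(i,K)$ \emph{fragile} if $i$ is pivotal for $Y_K$ in $[b]$ and
\[
\PP\big(Y_K([m]\setminus\{i\})=1\mid h_1,\dots,h_b\big)>1/2 .
\]
Let $B_i$ be the sum of $|a_K|$ over the $K$ with $(i,K)$ fragile. If $i$ is pivotal in $[b]$ and $(i,K)$ is not fragile, then $i$ is pivotal in $[m]$ with conditional probability at least $1/2$. This proves the first inequality. Since $B_i\le F^+([b])$,
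\begin{equation}\label{eq-B}
\sum_{i\le b}\E B_i^2\le\sum_{K,K'}|a_Ka_{K'}|\sum_{i\le b}\PP\big((i,K)\text{ fragile},\ Y_{K'}([b])=1\big).
\end{equation}

Fix $K$ and $K'$. Choose $q=\lfloor b/k\rfloor\ge8wr$ disjoint blocks of size $k$ in $[b]$. Extend $h_1,\dots,h_b$ by $r$ new blocks of $k$ independent draws, and let $\Omega$ be the event that $Y_K=Y_{K'}=1$ on the extended sample. A \emph{cut} consists of $r+1$ disjoint pieces, namely $r$ blocks and one index, such that deleting all of them makes $Y_K$ vanish but deleting any $r$ of them does not.

There are at most $(r+1)w^{r+1}$ cuts. To see this, delete the pieces of a cut one at a time. Before each deletion the remaining sample contains a certificate; take the first in a fixed order. It must meet a piece not yet deleted, and we delete such a piece next. That piece is specified by one of at most $w$ indices of the certificate, and by whether the piece is this index or its block. The former case occurs at exactly one of the $r+1$ steps.

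If $(i,K)$ is fragile, then given $h_1,\dots,h_b$, each new block independently restores $Y_K$ on $[b]\setminus\{i\}$ with probability above $1/2$. So $i$ and the $r$ new blocks form a cut with conditional probability at least $2^{-r}$. The $q+r$ blocks are exchangeable, and permuting them preserves $\Omega$. The inner sum in \eqref{eq-B} is therefore at most
\[
2^r\binom{q+r}{r}^{-1}(r+1)w^{r+1}\,\PP(\Omega)\le(r+1)w\Big(\frac{2wr}q\Big)^r\PP(\Omega)\le w2^{-r}\,\PP(\Omega).
\]
On $\Omega$, deleting $rk$ uniformly chosen indices spares a given pair of certificates with probability at least $1-2wrk/b\ge3/4$. Hence $\PP(\Omega)\le\frac43\PP(Y_K([b])=Y_{K'}([b])=1)$, and \eqref{eq-B} is at most $\frac43w2^{-r}\|F^+\|_2^2$. The $B_i$ have a common law and $m\le9b/8$, which completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-main}(b)]
The Efron--Stein inequality gives $m\E D_1^2\ge1$, so \eqref{eq-jensen} gives $L_m\ge1/(2m)$. Next, $t^2\le\tau t+\psi(t)/\tau^2$ for $t\ge0$ and $0<\tau\le1$. Taking $\tau=e^{-\ell_m}$ and using \eqref{eq-self} gives $1\le\frac12+e^{2\ell_m}L_m$. Thus
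\begin{equation}\label{eq-lower}
2L_m\ge\max\{1/m,\ e^{-2\ell_m}\}.
\end{equation}
Set
\begin{equation}\label{eq-choice}
r=\lceil6\ell_m\rceil\le8\ell_m,\qquad k=\lfloor m/(9wr)\rfloor .
\end{equation}
If $k=0$, then $L_m\ge1/(144w\ell_m)$ by \eqref{eq-lower}, and the claim follows from $d_m\le1$. Otherwise $m/k\le144w\ell_m$, and Lemma~\ref{lem-stable} gives
\begin{equation}\label{eq-Bsmall}
m\,\E B_i^2\le2^{-r}e^{2\ell_m}\le e^{-2\ell_m}\le\min(1,2L_m).
\end{equation}
By \eqref{eq-jensen} and $\psi(B_1)\le B_1^2$, it follows that $L_{m,m-k}\le CL_m$. Now apply part (a).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop-sharp}]
For large integers $j$, take disjoint vertex sets of sizes $n_j=\lceil e^{4j}\rceil$. Let $Q_j$ be the law of a subset of the $j$th set that contains each vertex independently with probability $j^{-1/2}$. Let $P$ be $\sum_j(j^2/m_j)Q_j$, with the remaining mass on the empty set. We choose $m_j\ge j^4$ successively, each as large as needed. In particular we can arrange that $P$ is a probability measure with $\E e^{|h|}<\infty$. Since $H$ is connected, $\Tm(H)=\sum_jT_j$, where $T_j$ counts copies in the $j$th set. Let $\bar T_j\asymp n_j^{v_H}$ be the largest possible value of $T_j$.

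Take $m=m_j$, and let $M\sim\mathrm{Bin}(m,j^2/m)$ be the number of draws from $Q_j$. Then $(M-j^2)/j$ is asymptotically standard normal, and for real $u$,
\[
\E e^{u(M-j^2)/j}\le\exp\{j^2(e^{u/j}-1-u/j)\}=O(1).
\]
Put $q=1-1/j$ and $\delta=q^{j^2}\asymp e^{-j}$. It follows that $q^M/\delta$ converges to $e^Z$ in law, with all moments.

Given which draws come from $Q_j$, the membership vectors of the $n_j$ vertices are i.i.d., and $T_j/\bar T_j$ is a U-statistic in them with kernel in $[0,1]$. It differs from its conditional mean $t(M)$ by $O(n_j^{-1/2})=o(\delta/j)$ in conditional $L^4$ norm, uniformly in $M$. By inclusion--exclusion,
\[
1-t(M)=\sum_{\emptyset\ne J\subseteq E(H)}(-1)^{|J|+1}q_J^M ,
\]
where $q_J$ is the probability that a draw from $Q_j$ covers no edge of $J$ in a fixed copy of $H$. We have $q_J=q$ if $|J|=1$. Otherwise $1-e_H/j\le q_J\le1-2/j+j^{-3/2}\le q^{3/2}$. Hence
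\[
\Big\|\frac{\bar T_j-T_j}{e_H\bar T_j\delta}-\frac{q^M}\delta\Big\|_4\to0,\qquad |t(M)-t(M-1)|\le Cq^M/j\quad(M\ge1).
\]
So $T_j$ has standard deviation of order $\bar T_j\delta\to\infty$ and has the stated limit after standardization. Conditioning on the first draw coming from $Q_j$ gives
\[
m\,\E(\partial_1T_j)^4\le Cj^2(\bar T_j\delta/j)^4 .
\]

It remains to control $T'=\sum_{i\ne j}T_i$. If $m_j$ is large enough, the graphs on all earlier sets are complete, even without $h_1$, outside an event whose probability is exponentially small in $m_j$. For $i>j$, both $\|T_i\|_4$ and $m^{1/4}\|\partial_1T_i\|_4$ are at most $\bar T_i(m_{i-1}i^2/m_i)^{1/4}$, which we make smaller than $2^{-i}$. Thus $\Var T'\le C$, $m\E(\partial_1T')^4\le C$ and $\|T'\|_2\le C\bar T_j$. We conclude that $\ell_m=j+O(1)$ and $L_m\le C/j^2$, and that $\Tm(H)$ has the same standardized limit as $T_j$.
\end{proof}

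\section{Proofs for Section~\ref{sec-poly}}\label{app-poly}

Throughout, Assumption~\ref{ass} holds and $m$ is large. Put $\lambda=m\kappa$, and define $n$ by $\lambda(n,1)=1$. Then $\lambda$ is continuous and decreasing in each argument, $\lambda(1,1)\ge1$, and $n\le Cm$. Since $\alpha>1$,
\begin{equation}\label{eq-mono}
xy\,\lambda(x,y)\text{ is decreasing in each argument},\qquad \sum_{i\ge x}\lambda(i,y)\le Cx\,\lambda(x,y).
\end{equation}
Since $\Tm(H)\le(\sum_l|h_l|)^{v_H}$, each moment of $\Tm(H)$ is bounded by a power of $m$.

We use the following counting inequality of Atserias, Grohe, and Marx (2013), stated in its dual linear programming form; see also Friedgut and Kahn (1998). Let subsets $S_1,S_2,\dots$ form a finite cover of a finite set $V$. Let $R_a\subseteq\N^{S_a}$ have at most $A_a$ elements, where $A_a\ge1$. Then
\begin{equation}\label{eq-agm}
\#\{\phi\in\N^V:\phi|_{S_a}\in R_a\ \forall a\}\le\max\Big\{\prod_{t\in V}z_t:\ z\in[1,\infty)^V,\ \prod_{t\in S_a}z_t\le A_a\ \forall a\Big\}.
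\end{equation}
Multiplying every $A_a$ by $A\ge1$ multiplies the right side by at most $A^{|V|}$, as one sees on replacing $z_t$ by $\max(1,z_t/A)$.

\begin{lemma}[Upper Bound for First Differences]\label{lem-upper}
For $\Tm(H)$ and $k\in\{2,4\}$, we have $m\,\E D_1^k\le m^{o(1)}M_k$.
\end{lemma}

\begin{proof}
Fix $0<\varepsilon<1$. Write $A\preceq B$ if $A\le m^{C\varepsilon}B$ for large $m$, with $C$ independent of $\varepsilon$. Partition $\N$ into the classes $I_x=[x,\min(2x,n))$, for powers of two $x<n$, and $I_n=[n,\infty)$. We call $x$ the label of $I_x$. There are $O(\log m)$ labels. Let $\Omega$ be the event that:
\begin{enumerate}
\item[(i)] every sampled hyperedge has size at most $m^\varepsilon$;
\item[(ii)] every pair $\{i,j\}$ with $\lambda(i,j)\ge m^\varepsilon$ lies in at least two sampled hyperedges;
\item[(iii)] for all labels $x,y$, at most $m^\varepsilon\{1+xy\lambda(x,y)\}$ sampled hyperedges contain a pair from $I_x\times I_y$;
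\item[(iv)] for all labels $x,y$ and all $i\in I_x$, at most $m^\varepsilon\{1+y\lambda(x,y)\}$ sampled hyperedges contain $i$ and another vertex of $I_y$.
\end{enumerate}
Then $\PP(\Omega^c)$ is smaller than every power of $1/m$. For (i) this follows from Markov's inequality, and for (ii) from a union bound over at most $n^2$ pairs. In (iii) and (iv), each count is binomial, and by \eqref{eq-mono} its mean $\Lambda$ is at most $Cm^{-\varepsilon}$ times its threshold $t\ge m^\varepsilon$. The threshold is exceeded with probability at most $(e\Lambda/t)^t\le\Lambda2^{1-t}$, and the means sum to at most a power of $m$.

On $\Omega$, the graph $\bar G_m$ satisfies
\begin{equation}\label{eq-graph}
\begin{aligned}
\#\{\text{edges between }I_x\text{ and }I_y\}&\preceq\max\{1,xy\lambda(x,y)\},\\
\#\{\text{neighbors in }I_y\text{ of a given }i\in I_x\}&\preceq\max\{1,y\lambda(x,y)\},\\
\#\{\text{non-isolated vertices in }I_x\}&\preceq x .
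\end{aligned}
\end{equation}
For $x=n$, the last bound follows from the first, since $ny\lambda(n,y)\le n$.

Call an edge of $\bar G_m$ \emph{single} if exactly one sampled hyperedge contains it. Let $N(f)$ be the number of copies of $H$ in $\bar G_m$ that contain the edge $f$. A copy counted by $D_l$ contains a single edge inside $h_l$. So by (i),
\begin{equation}\label{eq-single}
\sum_lD_l^k\preceq\sum_{f\text{ single}}N(f)^k .
\end{equation}
Classify embeddings of $H$ by the ordered edge $uu'$ that is mapped to $f$, and by the labels $(x_t)$ of the images of the vertices. There are $O((\log m)^{v_H})$ types, so it suffices to bound \eqref{eq-single} for one type.

Fix $f$, and apply \eqref{eq-agm} and \eqref{eq-graph} with $V=V(H)\setminus\{u,u'\}$. The number of embeddings of this type through $f$ is $\preceq\prod_{t\in V}z_t$, for numbers $1\le z_t\le x_t$ that depend only on the type and satisfy
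\begin{align*}
z_sz_t&\le\max\{1,x_sx_t\lambda(x_s,x_t)\}&&\text{for edges $st$ with }s,t\in V,\\
z_t&\le\max\{1,x_t\lambda(x_s,x_t)\}&&\text{for edges $st$ with }s\in\{u,u'\},\ t\in V.
\end{align*}
Set $z_u=x_u$ and $z_{u'}=x_{u'}$. We claim that $\lambda(z_s,z_t)\ge1$ on every edge other than $uu'$. For an edge of the first kind, either $z_s=z_t=1$, or \eqref{eq-mono} gives
\[
z_sz_t\le x_sx_t\lambda(x_s,x_t)\le z_sz_t\lambda(z_s,z_t).
\]
For an edge of the second kind, either $z_t=1$ and $\lambda(x_s,1)\ge\lambda(n,1)=1$, or $z_t\le x_t\lambda(x_s,x_t)\le z_t\lambda(x_s,z_t)$. This proves the claim.

We now adjust $z$ so that $\lambda(z_u,z_{u'})=1$. If $\lambda(x_u,x_{u'})\le1$, decrease $z_u$ and $z_{u'}$ until equality holds. Otherwise both labels are less than $n$. Since $f$ is single, (ii) then gives $\lambda(x_u,x_{u'})\le4^\beta m^\varepsilon$. Multiply $z_u$ by the factor $\vartheta\le4^\beta m^\varepsilon$ that gives equality, and note that then $z_u\le n$. Replace each $z_t$, $t\in V$, by $\max(1,z_t\vartheta^{-\beta})$. By Assumption~\ref{ass}, this restores $\lambda\ge1$ on the other edges at $u$.

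In both cases $(z,u,u')\in\mathcal X_m$, and $\prod_{t\in V}z_t$ has dropped by a factor of at most $m^{C\varepsilon}$. By \eqref{eq-mono} and \eqref{eq-graph}, the number of possible edges $f$ is $\preceq z_uz_{u'}$. The contribution of the type is thus $\preceq z_uz_{u'}\prod_{t\in V}z_t^k\le M_k$. The contribution of $\Omega^c$ to the expectation is $o(1)$ by Cauchy--Schwarz. Since $M_k\ge1$ and $\varepsilon$ is arbitrary, the lemma follows.
\end{proof}

For the lower bound, we must allow for the possibility that some edges of a copy are only ever created together.

\begin{lemma}[Lower Bound for First Differences]\label{lem-lower}
For each $(x,u,u')\in\mathcal X_m$ there is a set $\mathcal B$ of hyperedges, each containing a vertex in $[x_u,Cx_u]$, such that
\[
mP(\mathcal B)\le Cx_ux_{u'},\qquad m\,\E[D_1\one(h_1\in\mathcal B)]\ge c\prod_{t\in V(H)}x_t .
\]
\end{lemma}

\begin{proof}
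Using different residues modulo $v_H$, choose disjoint sets $J_t\subseteq[x_t,Cx_t]$ of $\lceil x_t\rceil$ integers each. Let $\mathcal B$ consist of the hyperedges that contain a pair from $J_u\times J_{u'}$. The bound on $P(\mathcal B)$ is a union bound.

Choosing one vertex from each $J_t$ gives at least $\prod_tx_t$ distinct copies $K$ of $H$. Every edge $f$ of such a copy has $mp_f\ge c$, and the image $f_0$ of $uu'$ has $mp_{f_0}\le C$. It suffices to show that the expected number of sampled hyperedges that contain $f_0$ and are pivotal for $K$ is at least $c$.

Let $w=e_H$, and let $R$ be the number of sampled hyperedges containing $f_0$. Then $\PP(R=r)\ge c$ for $1\le r\le w$. Given $R=r$, the sample is distributed, up to order, as $(\eta_1,\dots,\eta_r,\zeta_{r+1},\dots,\zeta_m)$. Here the entries are independent draws from $P$, with the $\eta_l$ conditioned to contain $f_0$ and the $\zeta_l$ conditioned not to. Let $\varphi(r)$ be the probability that this sample covers $K$. Deleting $\eta_r$ leaves part of the sample for $r-1$, so $\eta_r$ is pivotal with probability at least $\varphi(r)-\varphi(r-1)$. Since $\varphi(0)=0$, the expected number in question is at least $c\,\varphi(w)$.

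For each edge $f$ of $K$ we have $p_f\le p_{f_0}\PP(f\subseteq\eta_1)+\PP(f\subseteq\zeta_m)$. So either $\PP(f\subseteq\eta_1)\ge c$ or $\PP(f\subseteq\zeta_m)\ge c/m$. Allot to each of the $w$ edges its own $\eta_l$ and its own $\lfloor(m-w)/w\rfloor$ of the $\zeta_l$. Each edge is covered by its allotment with probability at least $c$, independently of the others. Hence $\varphi(w)\ge c$.
\end{proof}

\begin{lemma}[Projection Bound]\label{lem-proj}
Let $F$ be a linear combination of a fixed finite set of binarized subgraph counts, with coefficients bounded by a power of $m$. If $P(\mathcal B)>0$, then
\[
(\Var F)^{1/2}\ge c\,\frac{|m\,\E[\partial_1F\,\one(h_1\in\mathcal B)]|}{\{mP(\mathcal B)\}^{1/2}}-O(e^{-cm}).
\]
\end{lemma}

\begin{proof}
Let $g(A)=\E[\partial_1F\mid h_1=A]$. Projecting $F$ onto sums of functions of one observation gives $\Var F\ge m\Var g(h)$. Fix a hyperedge $A_0$ of positive probability. Writing the variance with two independent copies gives
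\[
\Var g(h)\ge \PP(h=A_0)\,\E\{g(h)-g(A_0)\}^2 .
\]
Deleting a repeated hyperedge does not change $F$, so $g(A_0)=O(e^{-cm})$ by Cauchy--Schwarz. Finally, $\|g(h)\|_2\ge|\E g(h)\one(h\in\mathcal B)|/P(\mathcal B)^{1/2}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm-poly}]
Apply Lemmas~\ref{lem-lower} and \ref{lem-proj} to a triple attaining $M_2$. Since $M_2\ge1$, this gives $\sigma_m^2\ge cM_2$, and in particular $\ell_m=O(\log m)$. The upper bound on $\sigma_m^2$ follows from the Efron--Stein inequality and Lemma~\ref{lem-upper}. Every triple has $x_ux_{u'}\ge N_m$, so $M_4\le M_2^2/N_m$. Hence
\[
L_m\le m\,\E D_1^4/\sigma_m^4\le m^{o(1)}/N_m ,
\]
and Theorem~\ref{thm-main}(b) gives the bound on $d_m$.

A fixed linear combination of counts, each divided by its standard deviation, is a certifiable count with $m\E D_1^4\le m^{o(1)}/N_m$. If its variance has a positive limit, it is asymptotically normal by Theorem~\ref{thm-main}(b). If the limit is zero, its centered version tends to zero in probability. Joint normality follows from the Cram\'er--Wold device.
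\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor-power}]
Take $\kappa(x,y)=(xy)^{-\alpha}$. Then $\lambda(x,y)=(n/xy)^\alpha$ and $N_m=n$. Writing $x_t=n^{y_t}$ identifies the constraints of $\mathcal X_m$ with those of a fractional independent set, with equality on one edge. An optimal fractional independent set has such an edge, so
\[
M_k=n^{1+k(a(H)-1)}.
\]
Theorem~\ref{thm-poly} gives the claims on $\sigma_m$ and $d_m$. Lemma~\ref{lem-lower} and \eqref{eq-self} give $\E\Tm(H)\ge cn^{a(H)}$. On the event $\Omega$ of Lemma~\ref{lem-upper}, the last two bounds in \eqref{eq-graph} show that vertex $i$ has degree $\preceq\max(1,n/i)$. So $\bar G_m$ has $\preceq n$ edges, and \eqref{eq-agm} gives $\Tm(H)\preceq n^{a(H)}$. This proves (a).

For (b), write $T_\triangle,T_\wedge$ for the two counts and $\mu_\triangle,\mu_\wedge$ for their means. Note that $a(\triangle)=3/2$ and $a(\wedge)=2$. Let
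\[
F=T_\triangle/\mu_\triangle-T_\wedge/\mu_\wedge,\qquad \tau_m^2=\Var F .
\]
This is a $3$-certifiable count. By (a) and Lemma~\ref{lem-upper}, $\tau_m\le n^{-1/2+o(1)}$ and $m\E D_1^4\le n^{-3+o(1)}$. We must rule out cancellation in $\tau_m$.

Take $\mathcal B$ from Lemma~\ref{lem-lower} for the triangle, with all $x_t=\sqrt n$. Then
\[
mP(\mathcal B)\le Cn,\qquad m\,\E[D_1^\triangle\one(h_1\in\mathcal B)]/\mu_\triangle\ge n^{-o(1)} .
\]
On $\Omega$, every single edge $\{i,j\}$ has $ij\ge nm^{-\varepsilon}$. If $h_1\subseteq[1,n^{3/4}]$, both ends of each single edge in $h_1$ are therefore at least $n^{1/4}m^{-\varepsilon}$. The degree bound then gives $D_1^\wedge\preceq n^{3/4}$. For any $h_1$ it gives $D_1^\wedge\preceq n$. A member of $\mathcal B$ that is not contained in $[1,n^{3/4}]$ contains a pair from $[\sqrt n,\infty)\times[n^{3/4},\infty)$. By \eqref{eq-mono}, the expected number of such sampled hyperedges is at most $Cn^{1-(\alpha-1)/4}$. Hence
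\[
m\,\E[D_1^\wedge\one(h_1\in\mathcal B)]/\mu_\wedge\le n^{-1/4+o(1)}+n^{-(\alpha-1)/4+o(1)} .
\]
Lemma~\ref{lem-proj} now gives $\tau_m\ge n^{-1/2-o(1)}$. Thus $L_m\le n^{-1+o(1)}$ and $\ell_m=O(\log m)$, so $F/\tau_m$ is asymptotically standard normal by Theorem~\ref{thm-main}(b). Finally, $\widehat{\mathcal C}_m/\mathcal C_m-1=F\mu_\wedge/T_\wedge$, and $T_\wedge/\mu_\wedge\to1$ in probability.
\end{proof}

\section{Proofs for Section~\ref{sec-jack}}\label{app-jack}

\begin{proof}[Proof of Theorem~\ref{thm-jack}]
Scale so that $\sigma_m=1$, take $r$ and $k$ from \eqref{eq-choice}, and put $b=m-k$. By \eqref{eq-lower}, the hypothesis of (a) implies $\ell_m=o(\sqrt m)$. So in both parts $k\ge1$ for large $m$.

(a) The proof of Theorem~\ref{thm-main}(b) gives $\theta\le Cw^2\ell_m$ and $L_{m,b}\le CL_m$. Hence $\E|\Vh-\E\Vh|\to0$ by Lemma~\ref{lem-conc}. Since $\E\Vh\ge1$, we have $\PP(\Vh\ge1-\varepsilon)\to1$ for every $\varepsilon>0$. The coverage statement now follows from Theorem~\ref{thm-main}(b).

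(b) Only the upper bound needs proof. Let $\mathcal F_j=\sigma(h_1,\dots,h_j)$ and $g=\E[D_b\mid\mathcal F_b]$. By Lemmas~\ref{lem-second} and \ref{lem-stable} and by \eqref{eq-Bsmall},
\begin{equation}\label{eq-rev}
\E\Vh=m\,\E D_1^2\le4m\,\E D_b([b])^2\le32m\,\E g^2+8 .
\end{equation}
Consider the martingale $\E[F\mid\mathcal F_j]$. By symmetry, its $j$th increment has the same second moment as
\[
\E\big[F-\E(F\mid h_2,\dots,h_m)\ \big|\ \mathcal F_j\big],
\]
and this second moment increases with $j$. The $b$th increment is $g-\E[g\mid\mathcal F_{b-1}]$. The second moments of all increments sum to one, so $\E\Var(g\mid\mathcal F_{b-1})\le1/k$.

Fix a finite set $\mathcal A$ of hyperedges, each of positive probability, with $P(\mathcal A)\ge1/2$. Let $\Omega$ be the event that all of them occur among $h_1,\dots,h_{b-1}$. On $\Omega$, we have $g=0$ whenever $h_b\in\mathcal A$. By Cauchy--Schwarz, $\E[g^2\mid\mathcal F_{b-1}]\le2\Var(g\mid\mathcal F_{b-1})$ on $\Omega$. Since $0\le D_b\le F$,
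\[
\E g^2\le2/k+\E[F^2\one_{\Omega^c}] .
\]
Any two of the $Y_K$ that equal one are jointly certified by $2w$ indices. Thus $F^2\le\sum_{|I|=2w}F(I)^2$. On $\Omega^c$, some member of $\mathcal A$ is missing from the draws indexed by $[b-1]\setminus I$, and these draws are independent of $F(I)$. Hence, for some $c=c(P)>0$ and large $m$,
\[
\E[F^2\one_{\Omega^c}]\le m^{2w}e^{-cm}\,\E F^2\le m^{2w}e^{-cm+2\ell_m}=o(1/m).
\]
Substituting in \eqref{eq-rev} and using $m/k\le144w\ell_m$ gives $\E\Vh\le Cw\ell_m$.
\end{proof}

\begin{proof}[Proof of Remark~\ref{rem-cc}]
Theorem~\ref{thm-jack}(a) applies to the count $F$ in the proof of Corollary~\ref{cor-power}(b). For each of the two subgraphs, both $|\mu/T-1|$ and $(\sum_iD_i^2)^{1/2}/\mu$ are $O_P(n^{-1/2+o(1)})$, by Corollary~\ref{cor-power}(a) and Lemma~\ref{lem-upper}. Replacing the means by the observed counts therefore changes $\Vh^{1/2}$ by $O_P(n^{-1+o(1)})=o_P(\tau_m)$. The claim follows because $1-\mathcal C_m/\widehat{\mathcal C}_m=F\mu_\triangle/T_\triangle$ and $T_\triangle/\mu_\triangle\to1$ in probability.
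\end{proof}

\end{document}
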